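# Identifying Arbitrary Latent Networks in Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate Hawkes process is often recorded only in part, and the unrecorded subprocesses confound the recorded ones. Jin and Huang showed that the causal graph is identifiable when, among other conditions, all kernels share one decay function and every latent confounder reaches two observed subprocesses along acyclic paths of equal length. We remove these restrictions. For any finite graph and any integrable kernels, the observed process determines the graph, the background rates and the integrated kernels, up to two operations: deleting latent nodes that influence nothing observed, and merging latent nodes with matching offspring means. Neither exception can be avoided. If every latent node has an observed descendant, the whole network is therefore identified for almost all edge weights, even from a single observed subprocess. The proof applies Ax's transcendence theorem to the generating functions of Hawkes clusters. We also bound the number of cumulants needed, identify the kernels between observed nodes, and give a consistent estimator.

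## 1 Introduction

Hawkes processes (Hawkes, 1971) model event streams that trigger one another, such as spikes, trades and network alarms. Their excitation kernels define a causal graph. When some streams go unrecorded, a hidden common cause can imitate a direct edge, and even the number of nodes is unknown.

The strongest result we know on recovering the hidden part is due to Jin and Huang (2026, Theorem 5.1). They identify the graph on the observed subprocesses and the latent confounders under four conditions:

1. all kernels have the form $a_{ij}w(s)$;
2. the model is rank faithful;
3. every latent confounder has at least two observed surrogates;
4. the latent paths from a confounder to its surrogates are acyclic and of equal length.

Latent nodes that only relay an effect are omitted from that graph. They list the relaxation of condition 1 as future work.

We show that conditions 1, 3 and 4 are unnecessary, and that all latent nodes can be recovered, including the relays. Condition 2 is replaced by an explicit minimality condition, which is necessary in their common-decay model. The price is the use of cumulants beyond second order. Our contributions are:

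- **A characterization of what is identifiable.** Two models have the same long-run cumulants if and only if their networks agree after redundant latent nodes are deleted or merged. For a given common decay function, this also characterizes equality of the observed laws (Theorem 4.5).
- **Finitely many statistics.** Among generic models, $D+1$ cumulants identify a network with $D$ parameters, and $D-1$ do not. An explicit bound also holds without genericity (Theorem 4.7).
- **Direct effects under arbitrary latent networks.** If the observed nodes have positive background rates, the kernels between them are always identified as functions of time (Theorem 4.8).
- **Consistent recovery.** The network can be estimated from one trajectory, with no bound on the number of latent nodes (Theorem 5.1).

## 2 Related Work

**Hawkes Processes.** Under full observation, first- and second-order statistics determine the kernels (Bacry and Muzy, 2016). Achab et al. (2018) estimate integrated kernels from integrated cumulants, and we follow them in using these statistics to eliminate kernel shapes.

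Under partial observation, the closest work is Jin and Huang (2026), whose model we adopt. Mogensen (2023) identifies particular effects using instrumental processes. Mossel and Sridhar (2026) recover the undirected graph among the observed nodes when kernels jump at lag zero. They allow nonstationarity and bound the observation time, but do not recover latent nodes. Jung and Lee (2026) obtain generic local identification for two or three streams driven by one exogenous signal, which need not be a Hawkes process. Our results are global and allow any finite latent Hawkes network, including feedback from observed nodes.

**Causal Discovery and Identifiability.** Xiang et al. (2024) use generating functions to orient edges in static count models with binomial thinning. Qiao et al. (2026) extend that approach to latent confounding.

Several of our ideas have precedents elsewhere. Recovering a network by proving that its nodes compute linearly independent functions is a known strategy for neural networks (Fefferman, 1994; Vlačić and Bölcskei, 2021). Our merging operation is classical lumping (Kemeny and Snell, 1960). A related equivalence governs branching processes whose whole unlabelled family tree is observed (Hladký, Hng and Limbach, 2024). Our independence lemma is a short deduction from Ax (1971). We know of no earlier use of his theorem for Hawkes identifiability.

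## 3 Partially Observed Hawkes Causal Model

### 3.1 Multivariate Hawkes Process

Let $V$ be a finite set. We consider stationary point processes $(N_i)_{i\in V}$ with intensities

$$\lambda_i(t)=\mu_i+\sum_{j\in V}\int_{(-\infty,t)}\phi_{ij}(t-s)\,dN_j(s).$$

Here $\mu_i\ge0$, and each $\phi_{ij}\ge0$ is integrable and vanishes on $(-\infty,0]$. We put $a_{ij}=\int\phi_{ij}$ and require $A=(a_{ij})$ to have spectral radius below one.

We use the cluster representation of Hawkes and Oakes (1974). Roots of type $j$ arrive as a Poisson process of rate $\mu_j$. Each event of type $j$ independently produces children of type $i$, at lags forming a Poisson process of intensity $\phi_{ij}$. A *cluster* is a root together with all its descendants. It has finite expected size.

### 3.2 Model Definition

**Definition 3.1 (Model).** A *model* $M$ is a process as above in which $V$ consists of observed nodes $O=\{1,\dots,p\}$, $p\ge1$, and finitely many latent nodes. Its *causal graph* has an edge $j\to i$ when $a_{ij}>0$. Its *network* is $(\mu,A)$, and its *observed law* is the law of $(N_i)_{i\in O}$. We exclude subprocesses that never fire, so every node is reachable from a node with $\mu_j>0$, possibly itself.

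Cycles and self-loops are allowed everywhere. Two networks are *isomorphic* if they differ by a renaming of latent nodes. A model has *common decay* $w$ if $\phi_{ij}=a_{ij}w$ for a probability density $w$.

**Definition 3.2 (Silent Node).** A latent node is *silent* if it has no directed path to an observed node.

**Definition 3.3 (Lumping).** A *lumping* is a partition of the non-silent nodes such that each observed node is a block by itself and, for all blocks $B,C$, the sum

$$\bar a_{BC}=\sum_{i\in B}a_{ij}$$

is the same for every $j\in C$. Its *quotient* is the network on the blocks with matrix $(\bar a_{BC})$ and rates $\bar\mu_B=\sum_{i\in B}\mu_i$.

**Definition 3.4 (Reduced Model).** A model, or its network, is *reduced* if it has no silent node and its only lumping is the partition into singletons.

## 4 Structure Identification from Long-Run Cumulants

This section passes from the process to a finite system of equations and then shows that the system can be recovered from one scalar function. All proofs are in the appendix.

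### 4.1 From Event Sequences to Generating Functions

Give each event of type $i$ the weight $b_i=i$ if $i\in O$, and $b_i=0$ if $i$ is latent. The weighted count $Z(J)=\sum_i b_iN_i(J)$ of a time interval $J$ is observable. Let $W_j$ be the total weight of a cluster with a root of type $j$. For $\tau\le0$, put

$$G_j(\tau)=\mathbb E e^{\tau W_j},\qquad \Psi(\tau)=\sum_j\mu_j\,(G_j(\tau)-1).$$

The next lemma collects standard branching-process facts.

**Lemma 4.1 (Cluster Equations).** For $\tau\le0$, the vector $G(\tau)$ is the unique solution in $[0,1]^V$ of

$$G_j=e^{y_j},\qquad y_j=b_j\tau+\sum_i a_{ij}(G_i-1).\tag{1}$$

It is jointly continuous in $(A,\tau)$. It extends analytically to a neighbourhood of $\tau=0$, where (1) still holds. For every $r\ge1$,

$$\kappa_r:=\lim_{T\to\infty}T^{-1}\operatorname{cum}_r Z((0,T])=\sum_j\mu_j\mathbb EW_j^r=\Psi^{(r)}(0).$$

We call the $\kappa_r$ the *long-run cumulants*. They depend on the kernels only through $A$. Note also that $G_j\equiv1$ exactly when $j$ is silent.

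### 4.2 Structure Discovery Through Linear Independence

We regard $G_j$ and $y_j$ as power series at $0$ and use the following result.

**Theorem 4.2 (Ax, 1971).** If $u_1,\dots,u_d\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\tau)(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d$ over $\mathbb C(\tau)$.

By (1), each exponent $y_j$ is a polynomial in $\tau$ and the exponentials. The exponentials must therefore supply all the transcendence that Ax's theorem demands.

**Lemma 4.3 (Independence).** Pool the nodes of finitely many models, and let $\Gamma$ be the additive group generated by all their series $y_j$.

(a) The series $e^y$, $y\in\Gamma$, are linearly independent over $\mathbb C(\tau)$.

(b) Let $F$ range over the distinct nonconstant series among the $G_j$. Then $\tau$ and the series $F-1$ are linearly independent over $\mathbb C$.

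**Proposition 4.4 (The Core).** Grouping the non-silent nodes by equality of $G_j$ gives a lumping, and every other lumping refines it. Its quotient is the network of a reduced model with the same $\Psi$.

We call this quotient the *core* of $M$. Since it comes from the coarsest lumping, it can be found from $(\mu,A)$ by checking linear equations. The core of a reduced model is its own network.

**Theorem 4.5 (Identifiability of the Causal Graph).** Let $M$ and $M'$ be models with the same observed nodes, any finite numbers of latent nodes and any kernels. Consider the statements:

1. $M$ and $M'$ have the same observed law.
2. $\kappa_r=\kappa'_r$ for all $r\ge1$.
3. The cores of $M$ and $M'$ are isomorphic.

Then 1 implies 2, and 2 is equivalent to 3. If $M$ and $M'$ have the same common decay, all three are equivalent.

The proof uses Lemma 4.3 twice. The function $\Psi$ reveals $G_j$ for every node with a positive background rate. Each $\log G_j$ then reveals the children of $j$ and the weights of its outgoing edges.

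**Corollary 4.6 (Reduced Models Are Identified).**

(a) Let $M$ be reduced, and let $M'$ have the same observed law. Then $M'$ has at least as many latent nodes as $M$. If it has equally many, or is itself reduced, the two networks are isomorphic.

(b) A common-decay model that is not reduced has the same observed law as a model with the same decay and fewer latent nodes.

(c) A model without silent nodes is reduced if the sums $\sum_i a_{ij}$ are distinct for distinct latent $j$. On any fixed graph without silent nodes, this holds outside finitely many hyperplanes of edge weights.

(d) In every model, the observed law determines $\mu_i$ and $a_{ij}$ for all $i,j\in O$.

Thus, in the common-decay setting of Jin and Huang with a given $w$, the observed law and the core carry exactly the same information.

### 4.3 How Many Cumulants Are Needed

Call a model *generic* if its nonzero parameters $\mu_i,a_{ij}$ are algebraically independent over $\mathbb Q$. A *pattern* specifies the nodes and which parameters are nonzero. Within each pattern, the non-generic networks form a Lebesgue null set.

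**Theorem 4.7 (Finite Order).** Let $M$ and $M'$ have the same observed nodes.

(a) Put $n=|V|+|V'|$. If $\kappa_r=\kappa_r'$ for all $r\le(2n)^{4n}$, the cores are isomorphic.

(b) Suppose both models are generic and have no silent nodes, and $M$ has $D$ nonzero parameters. If $\kappa_r=\kappa'_r$ for all $r\le D+1$, the networks are isomorphic.

(c) The pattern of any model with $D$ nonzero parameters contains two non-isomorphic generic networks with the same $\kappa_1,\dots,\kappa_{D-1}$.

Since $D\le|V|^2+|V|$, the generic order is at most quadratic in the number of nodes.

### 4.4 Kernels Between Observed Subprocesses

The independence lemma also recovers temporal information. The next result assumes neither reducedness nor genericity.

**Theorem 4.8 (Direct Effects).** If $M$ and $M'$ have the same observed law, then $\phi_{ij}=\phi'_{ij}$ almost everywhere for all $i,j\in O$ with $\mu_j>0$.

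## 5 A Consistent Discovery Algorithm

Within each pattern, the reduced networks form an open set: stability is an open condition, and each nontrivial lumping imposes linear equations. List all closed boxes with rational corners that lie in one of these open sets as $\Theta_1,\Theta_2,\dots$. Every reduced network lies in some box. Write $\Psi_\vartheta$ for the function $\Psi$ of a network $\vartheta$.

The algorithm returns a network from the first box that fits, in the manner of identification by enumeration (Gold, 1967).

**Algorithm 1.** *Input:* the observed events in $(0,T]$.

1. Set $\Delta=\lceil\sqrt{\log T}\rceil$ and $n=\lfloor T/\Delta\rfloor$. Let $Z_k=Z(((k-1)\Delta,k\Delta])$ for $k\le n$.
2. On the grid $\mathcal T=\{-1/\Delta,-2/\Delta,\dots,-1\}$, compute
$$\widehat\Psi(\tau)=\frac1\Delta\log\Big(\frac1n\sum_{k=1}^n e^{\tau Z_k}\Big).$$
3. Find the first $s\le T$ for which some $\vartheta\in\Theta_s$ satisfies $\max_{\mathcal T}|\Psi_\vartheta-\widehat\Psi|\le\Delta^{-1/2}$. Return such a $\vartheta$, or report failure if there is none.

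**Theorem 5.1 (Consistency).** Suppose $\int s\,\phi_{ij}(s)\,ds<\infty$ for all $i,j$. As $T\to\infty$, the output has the graph of the core with probability tending to one, and its parameters converge in probability to those of the core. Both statements are up to renaming latent nodes.

The algorithm establishes consistency only. We do not claim that it is computationally or statistically efficient.

## 6 Examples

**A hidden cycle behind one observed stream.** Let latent nodes $L_1$ and $L_2$ excite each other, and let them excite the single observed node with weights $c_1,c_2>0$. No latent node has two observed surrogates.

If $c_1\ne c_2$, the model is reduced, so both latent nodes, the cycle and all weights are identified. With three positive background rates there are seven parameters, and eight cumulants suffice among generic models.

If $c_1=c_2$ and both cycle weights equal $\alpha$, the core has one latent node with a self-loop of weight $\alpha$. Under common decay, no method can distinguish the cycle from this self-loop.

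**Second order is not enough.** The following is an instance of an ambiguity noted by Hawkes (1971).

- Let $M$ have one observed node, with $\mu_1=1$ and $\phi_{11}(s)=\frac12e^{-s}$.
- Let $M'$ have $\mu'_1=1$, a latent node $L$ with $\mu'_L=1/6$, and the single kernel $\phi'_{1L}(s)=3e^{-s/2}$.

Both models are reduced. Both have observed rate $2$ and spectral density $2+6/(1+4\omega^2)$, in the normalization of Appendix G. Their third cumulants differ: $\kappa_3=64$ and $\kappa'_3=56$.

## 7 Conclusion and Future Work

The long-run cumulants of a partially observed Hawkes process determine exactly its core, whatever the shape of the graph or the kernels. The proof relies on linear excitation and on a finite number of latent types.

We have not determined the shapes of kernels incident to latent nodes. When these shapes differ, the full law may also distinguish latent nodes that the core merges. Efficient algorithms and finite-sample bounds remain open, and second-order rank methods may be preferable in practice where their assumptions hold.

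# Appendix

A prime marks an object belonging to $M'$, and a dot denotes $d/d\tau$. For a cluster with a root of type $j$ at time $0$, let $W_j(J)$ be the weight of its events in the interval $J$.

## A Proof of Lemma 4.1

A root of type $j$ has independent $\mathrm{Poisson}(a_{ij})$ numbers of children of each type $i$, and each child starts an independent cluster. This gives (1).

If $G$ and $\widetilde G$ both solve (1) in $[0,1]^V$, all exponents are nonpositive. The exponential is 1-Lipschitz on $(-\infty,0]$, so $|G-\widetilde G|\le A^\top|G-\widetilde G|$ entrywise. Iterating and using $A^k\to0$ gives uniqueness. Joint continuity follows from uniqueness and the compactness of $[0,1]^V$.

At $(\tau,G)=(0,\mathbf 1)$, the Jacobian of (1) in $G$ is the invertible matrix $I-A^\top$. The implicit function theorem gives a locally unique analytic solution. By continuity, it agrees with $G$ for small $\tau\le0$. Monotone convergence then gives $\mathbb EW_j^r=G_j^{(r)}(0)<\infty$.

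Clusters form a Poisson process, so Campbell's formula for cumulants gives

$$\operatorname{cum}_rZ((0,T])=\sum_j\mu_j\,\mathbb E\int_{\mathbb R}W_j((-t,T-t])^r\,dt.$$

For a fixed cluster, $\int W_j((-t,T-t])\,dt=TW_j$. Hence

$$T^{-1}\int_{\mathbb R}W_j((-t,T-t])^r\,dt\le W_j^r.\tag{2}$$

The left side tends to $W_j^r$ because the cluster is finite. Dominated convergence completes the proof. ∎

## B Proof of Lemma 4.3

The group $\Gamma\subset\tau\mathbb C[[\tau]]$ is finitely generated and torsion free. It therefore has a $\mathbb Z$-basis $u_1,\dots,u_d$, which is linearly independent over $\mathbb Q$. Put

$$\mathbb K=\mathbb C(\tau)(e^{u_1},\dots,e^{u_d}).$$

Each $G_j=e^{y_j}$ is a Laurent monomial in the $e^{u_k}$, so it lies in $\mathbb K$. By (1), each $y_j$ lies in $\mathbb K$. Each $u_k$ is an integer combination of the $y_j$, so it too lies in $\mathbb K$.

Theorem 4.2 now says that $\mathbb K$ has transcendence degree at least $d$ over $\mathbb C(\tau)$. Its $d$ generators are therefore algebraically independent over $\mathbb C(\tau)$. Distinct elements of $\Gamma$ give distinct Laurent monomials in these generators, which proves (a).

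For (b), suppose $c\tau+\sum_Fc_F(F-1)=0$. Rewrite this as

$$\Big(c\tau-\sum_Fc_F\Big)e^0+\sum_Fc_FF=0.$$

The series $F$ are exponentials of distinct nonzero elements of $\Gamma$. By (a), every $c_F$ vanishes, and then $c=0$. ∎

## C Proof of Proposition 4.4

**Every lumping preserves the generating functions.** Silent nodes have $G_i=1$, so deleting them changes neither $\Psi$ nor the remaining equations (1). Ancestors of non-silent nodes are non-silent, so what remains is a model. We may thus assume there are no silent nodes.

Take any lumping, and let $\Pi_{Bi}=\mathbf 1\{i\in B\}$. Definition 3.3 says that $\bar A\Pi=\Pi A$. Hence $\bar A^k\Pi=\Pi A^k\to0$. Since $\Pi$ has full row rank, $\bar A$ has spectral radius below one. Paths project to paths, so every block is reachable from a block with a positive background rate. The quotient is therefore the network of a model.

Let $\bar G$ be its solution of (1). Assigning $\bar G_B$ to every $j\in B$ solves (1) for $M$. By uniqueness,

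$$G_j=\bar G_B\quad\text{for all }j\in B.\tag{3}$$

So the quotient has the same $\Psi$, and the lumping refines the partition by equality of $G_j$.

**That partition is a lumping.** Let $\mathcal F$ be the set of distinct series $G_j$. By (1),

$$\log G_j=b_j\tau+\sum_{F\in\mathcal F}\Big(\sum_{i:\,G_i=F}a_{ij}\Big)(F-1).$$

If $G_j=G_k$, Lemma 4.3(b) shows that $b_j=b_k$ and that the inner sums agree for $j$ and $k$. Observed nodes have distinct nonzero weights, so each is a block by itself. These are the conditions of Definition 3.3.

By (3), the generating functions of this quotient are distinct and nonconstant. It thus has no silent node, and by the first part it has no nontrivial lumping. ∎

## D Proofs of Theorem 4.5 and Corollary 4.6

**1 ⇒ 2.** The process $Z$ is a function of the observed subprocesses.

**3 ⇒ 2.** By Proposition 4.4, a model and its core have the same $\Psi$.

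**2 ⇒ 3.** By analyticity, $\Psi=\Psi'$. Replace both networks by their cores, and name each node by its generating function. The node sets become finite sets $\mathcal F,\mathcal F'$ of nonconstant series. Extend $\mu,A,\mu',A'$ by zero to $\mathcal F\cup\mathcal F'$. Then

$$\sum_{F\in\mathcal F\cup\mathcal F'}(\mu_F-\mu'_F)(F-1)=0.$$

Lemma 4.3(b), applied to the two cores together, gives $\mu_F=\mu'_F$ for all $F$. In particular, every node with a positive background rate in either core lies in $\mathcal F\cap\mathcal F'$.

Take $H\in\mathcal F\cap\mathcal F'$. Subtracting the two expressions (1) for $\log H$ gives

$$(b_H-b'_H)\tau+\sum_{F\in\mathcal F\cup\mathcal F'}(a_{FH}-a'_{FH})(F-1)=0.$$

The same lemma gives $b_H=b'_H$ and $a_{FH}=a'_{FH}$ for all $F$. So every child of $H$, in either core, also lies in $\mathcal F\cap\mathcal F'$.

Every node is reachable from a node with a positive background rate. Hence $\mathcal F=\mathcal F'$, $\mu=\mu'$, $A=A'$ and $b=b'$. The last equality shows that this identification fixes each observed node.

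**3 ⇒ 1 under common decay.** Descendants of silent events are silent, so deleting all silent events leaves the observed process unchanged. Replace the type of each remaining event by its block in the core. Roots of type $B$ then arrive at rate $\bar\mu_B$. An event in block $C$, whatever its original type $j$, produces children in block $B$ with intensity

$$\sum_{i\in B}a_{ij}w=\bar a_{BC}\,w.$$

This is the cluster construction for the core with decay $w$. The observed law therefore depends only on the core and $w$. ∎

**Proof of Corollary 4.6.** A model has at least as many nodes as its core, with equality exactly when it is reduced. Together with Theorem 4.5, this gives (a) and (b).

For (c), a nontrivial lumping puts two latent nodes $j\ne k$ in one block. Summing over all blocks gives $\sum_ia_{ij}=\sum_ia_{ik}$. Since $j$ is not silent, it has an outgoing edge, so this is a nontrivial linear equation in the edge weights.

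Part (d) holds because observed nodes are singleton blocks. ∎

## E Preliminaries for the Proofs of Theorems 4.7 and 4.8

For $\tau\le0$, let $M^\tau$ have background rates $G_i(\tau)\mu_i$ and kernels $G_i(\tau)\phi_{ij}$. Since $0<G_i(\tau)\le1$, it is a model with the same pattern as $M$. This is the usual exponential tilt of a branching process.

**Lemma E.1 (Tilting).**

(a) The $r$-th long-run cumulant of $M^\tau$ is $\Psi^{(r)}(\tau)$.

(b) The observed law of $M$ determines the observed law of $M^\tau$.

*Proof.* For $\sigma\le0$, the ratios $G_j(\tau+\sigma)/G_j(\tau)$ lie in $[0,1]$ and solve (1) for $M^\tau$ at $\sigma$. The function $\Psi$ of $M^\tau$ is thus $\sigma\mapsto\Psi(\tau+\sigma)-\Psi(\tau)$, which gives (a).

For (b), write $G_i$ for $G_i(\tau)$. Relative to a Poisson process of intensity $\phi_{ij}$, one of intensity $G_i\phi_{ij}$ has density $G_i^{k}e^{-a_{ij}(G_i-1)}$ on configurations with $k$ points. Multiply these densities over a finite cluster. Each non-root event of type $v$ contributes $G_v$ as a child. Each event of type $v$ contributes, as a parent,

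$$\exp\Big(-\sum_ia_{iv}(G_i-1)\Big)=e^{b_v\tau}/G_v.$$

So the law of a type-$j$ cluster under $M^\tau$ has density $e^{\tau W_j}/G_j$ relative to its law under $M$.

Let $f\ge0$ be a bounded, compactly supported function on $O\times\mathbb R$. Let $N(f)$ be its sum over all observed events, and $C_{j,t}(f)$ its sum over the observed events of a type-$j$ cluster shifted by $t$. The exponential formula for Poisson processes gives

$$\log\frac{\mathbb Ee^{\tau Z((-T,T])-N(f)}}{\mathbb Ee^{\tau Z((-T,T])}}=\sum_j\mu_j\int\mathbb E\Big[e^{\tau W_j((-T-t,\,T-t])}\big(e^{-C_{j,t}(f)}-1\big)\Big]dt.$$

The expression in brackets is bounded in absolute value by $C_{j,t}(f)$, whose total integral is $\mathbb EN(f)<\infty$. As $T\to\infty$, the right side therefore tends to

$$\sum_j\mu_jG_j\int\mathbb E_{M^\tau}\big[e^{-C_{j,t}(f)}-1\big]dt=\log\mathbb E_{M^\tau}e^{-N(f)}.$$

The left side depends only on the observed law of $M$, and the Laplace functional determines the law of a point process. ∎

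## F Proof of Theorem 4.7

**(a)** We use Theorem 3 of Gabrielov (1999). Let $\xi$ be a polynomial vector field on $\mathbb C^n$ of degree at most $q$, with $q\ge1$ and $\xi(x_0)\ne0$. Let $P$ be a polynomial of degree at most $d$, where $d\ge n-1$. If $P$ does not vanish identically on the trajectory of $\xi$ through $x_0$, its order of vanishing at $x_0$ along that trajectory is at most

$$2^{2n-1}\sum_{k=1}^n\big[d+(k-1)(q-1)\big]^{2n}.$$

Put $x=(G,G')$, $X=\operatorname{diag}(x)$, $\mathsf A=A\oplus A'$ and $\mathsf b=(b,b')$. Differentiating (1) gives

$$\dot x=X(I-\mathsf A^\top X)^{-1}\mathsf b.$$

So $x(\tau)$ is a regular reparametrization of the trajectory through $\mathbf 1$ of

$$\xi(x)=X\operatorname{adj}(I-\mathsf A^\top X)\,\mathsf b.$$

This field has degree at most $n$. It is nonzero at $\mathbf 1$, because $I-\mathsf A^\top$ is invertible and $\mathsf b\ne0$.

The difference $\Psi-\Psi'$ is an affine function of $x$. Take $d=q=n$. Unless $\Psi=\Psi'$, the difference vanishes to order at most $2^{2n-1}n^{4n+1}\le(2n)^{4n}$. By hypothesis it vanishes to a higher order. Hence $\Psi=\Psi'$, and Theorem 4.5 applies.

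**(b)** We use a transcendence-degree argument familiar from the identifiability of differential equations (see Hong et al., 2020).

Fix a pattern. Put $m=\dot G(0)=(I-A^\top)^{-1}b$, so that $\kappa_1=\mu^\top m$. On rational functions of the nonzero parameters, define the derivation

$$\mathcal D=\sum_im_i\Big(\mu_i\frac{\partial}{\partial\mu_i}+\sum_ja_{ij}\frac{\partial}{\partial a_{ij}}\Big).$$

This is differentiation along $\tau\mapsto M^\tau$ at $\tau=0$. By Lemma E.1(a) and induction, each $\kappa_r$ is a rational function over $\mathbb Q$, with denominator a power of $\det(I-A)$, and

$$\mathcal D\kappa_r=\kappa_{r+1}.$$

Since $M$ is generic, evaluation identifies this field of rational functions with a subfield of $\mathbb R$ of transcendence degree $D$. That subfield thus carries a derivation sending the number $\kappa_r$ to $\kappa_{r+1}$ for every $r$. Likewise, the field generated by the parameters of $M'$ carries a derivation sending $\kappa'_r$ to $\kappa'_{r+1}$.

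Let $k\le D+1$ be least such that $\kappa_1,\dots,\kappa_k$ are algebraically dependent over $\mathbb Q$. Clear denominators in the minimal polynomial of $\kappa_k$ over $\mathbb Q(\kappa_1,\dots,\kappa_{k-1})$. This gives $P\in\mathbb Q[t_1,\dots,t_k]$ with

$$P(\kappa_1,\dots,\kappa_k)=0,\qquad \partial_kP(\kappa_1,\dots,\kappa_k)\ne0.$$

Applying the derivation $s\ge1$ times yields

$$\partial_kP(\kappa_1,\dots,\kappa_k)\,\kappa_{k+s}=Q_s(\kappa_1,\dots,\kappa_{k+s-1}),$$

where the polynomial $Q_s$ depends only on $P$ and $s$.

The first $k$ cumulants of $M'$ are the same numbers, so they also satisfy $P=0$. The derivation of $M'$ then gives the same recursion for the $\kappa'_r$. By induction, all cumulants agree. Both models are reduced by Corollary 4.6(c), so Theorem 4.5 finishes the proof.

**(c)** The map $(\kappa_1,\dots,\kappa_{D-1})$ is smooth on a nonempty open subset of $\mathbb R^D$. Near a point of maximal rank it is, in suitable smooth coordinates, a projection with fibres of positive dimension. Generic networks have full measure, so by Fubini's theorem some fibre contains infinitely many of them. Each isomorphism class within the pattern is finite. ∎

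## G Proof of Theorem 4.8

Delete the silent nodes of both models. Fix $\omega\in\mathbb R$ and put $K(\omega)=\int e^{-\mathrm i\omega s}\phi(s)\,ds$. A stationary Hawkes process with mean rate vector $\rho=(I-A)^{-1}\mu$ has the continuous spectral density

$$(I-K(\omega))^{-1}\operatorname{diag}(\rho)\,(I-K(-\omega)^\top)^{-1},$$

where the factor $1/2\pi$ is omitted (Hawkes, 1971; Bacry and Muzy, 2016).

**Step 1: an observable rational function.** For $x\in\mathbb C^V$ and $X=\operatorname{diag}(x)$, define

$$\Lambda=\operatorname{diag}\big((I-AX)^{-1}\mu\big),\qquad E_\pm=K(\pm\omega)\big(I-XK(\pm\omega)\big)^{-1},$$

$$R(x)=E_+\Lambda+\Lambda E_-^\top+E_+X\Lambda E_-^\top.$$

At $x=G(\tau)$, the diagonal of $X\Lambda$ is the mean rate vector of $M^\tau$, and the spectral density of $M^\tau$ is

$$(I+XE_+)\,X\Lambda\,(I+E_-^\top X)=X\Lambda+XR(x)X.$$

Let $i,j\in O$. By Lemma E.1(b), $M^\tau$ and $(M')^\tau$ have the same observed mean rates and spectral densities. By Theorem 4.5 and (3), $G_i=G'_i$ and $G_j=G'_j$. Therefore

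$$R_{ij}(G(\tau))=R'_{ij}(G'(\tau))\qquad\text{for all }\tau\le0.\tag{4}$$

**Step 2: evaluation at $x=0$.** Write $R_{ij}=P/Q$, where $P$ is a polynomial and

$$Q(x)=\det(I-AX)\det(I-XK(\omega))\det(I-XK(-\omega)).$$

Then $Q(0)=1$. Also $Q$ has no zero on $[0,1]^V$, because $|K(\pm\omega)|\le A$ entrywise. Define $P'$ and $Q'$ in the same way. By (4), the polynomial

$$S(x,x')=P(x)Q'(x')-P'(x')Q(x)$$

satisfies $S(G,G')=0$ as a power series.

Under this substitution, a monomial with exponents $n_v\ge0$ becomes $e^y$, where $y=\sum_vn_vy_v$ and $v$ ranges over the nodes of both models. No node is silent, so

$$\dot y(0)=\sum_vn_v\,\mathbb EW_v>0$$

unless every $n_v$ is zero. Only the constant term of $S$ therefore contributes to $e^0$, and Lemma 4.3(a) forces it to vanish. Thus $R_{ij}(0)=R'_{ij}(0)$, which reads

$$\mu_jK_{ij}(\omega)+\mu_iK_{ji}(-\omega)=\mu'_jK'_{ij}(\omega)+\mu'_iK'_{ji}(-\omega).$$

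**Step 3: separating the two directions.** This identity holds for every $\omega$. By uniqueness of Fourier transforms,

$$\mu_j\phi_{ij}(s)+\mu_i\phi_{ji}(-s)=\mu'_j\phi'_{ij}(s)+\mu'_i\phi'_{ji}(-s)$$

for almost every $s$. For $s>0$, the second term on each side vanishes. Finally, $\mu'_j=\mu_j>0$ by Corollary 4.6(d). ∎

## H Proof of Theorem 5.1

**Bias.** Let $\ell_j$ be the time from the root of a type-$j$ cluster to its last event. It is at most the sum of all parent-to-child lags, so $\mathbb E\ell_j<\infty$. For $\tau\in[-1,0]$,

$$\log\mathbb Ee^{\tau Z_1}=\sum_j\mu_j\,\mathbb E\int\big(e^{\tau W_j((-t,\Delta-t])}-1\big)dt.$$

The integrand equals $\mathbf 1\{0<t\le\Delta\}(e^{\tau W_j}-1)$ outside $[-\ell_j,0]\cup[\Delta-\ell_j,\Delta]$. On that set the two differ by at most one. Hence

$$\big|\log\mathbb Ee^{\tau Z_1}-\Delta\Psi(\tau)\big|\le C:=2\sum_j\mu_j\mathbb E\ell_j.$$

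**Fluctuations.** Put $Y=n^{-1}\sum_ke^{\tau Z_k}$. We use the Poincaré inequality (Last and Penrose, 2017, Theorem 18.7): a square-integrable function $f$ of a Poisson process $\eta$ with intensity measure $\nu$ satisfies

$$\operatorname{Var}f(\eta)\le\int\mathbb E\big(f(\eta+\delta_c)-f(\eta)\big)^2\,\nu(dc).$$

Apply it to the Poisson process of clusters. Adding a cluster with weight $u$ in $(0,n\Delta]$ changes at most $u$ of the terms $e^{\tau Z_k}$, each by at most one. So (2) gives $\operatorname{Var}Y\le\kappa_2\Delta/n$. Jensen's inequality gives $\mathbb EY\ge e^{-\kappa_1\Delta}$.

By Chebyshev's inequality and a union bound, the probability that $|Y/\mathbb EY-1|>1/2$ at some grid point is at most

$$4\kappa_2\Delta^2e^{2\kappa_1\Delta}/n,$$

which tends to zero. With probability tending to one, therefore,

$$\max_{\mathcal T}|\widehat\Psi-\Psi|\le(C+1)/\Delta.\tag{5}$$

**Selection.** The core is reduced, so it lies in some box $\Theta_{s^*}$. For large $T$, (5) implies that this box passes the test. The output $\widehat\vartheta$ then lies in the compact set $\Theta_1\cup\dots\cup\Theta_{s^*}$, where different patterns are treated as separate components. It satisfies

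$$\max_{\mathcal T}|\Psi_{\widehat\vartheta}-\Psi|\le2\Delta^{-1/2}.\tag{6}$$

Consider any sequence of networks in this compact set satisfying (6) as $T\to\infty$. The grids become dense in $[-1,0]$, so by the joint continuity in Lemma 4.1, every limit point $\vartheta$ has $\Psi_\vartheta=\Psi$ on $[-1,0]$. Since $\vartheta$ is reduced, Theorem 4.5 shows that it is isomorphic to the core.

For large $T$, (6) therefore places $\widehat\vartheta$ in any prescribed neighbourhood of the relabellings of the core. In particular, its pattern is that of one of these relabellings. ∎
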